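\documentclass[3p,onecolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\cont}{{\mathfrak c}}
\newcommand{\sC}{{\mathscr C}}
\newcommand{\sD}{{\mathscr D}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\otp}{otp}

\begin{document}

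\begin{frontmatter}

\title{The fundamental theorem of statistical learning fails exactly at the first real-valued measurable cardinal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equip a set $\Omega$ with the sigma-algebra of all its subsets. We show that finite VC dimension implies PAC learnability on $\Omega$ if and only if the cardinality of $\Omega$ is less than every real-valued measurable cardinal. On any larger domain there is a class of VC dimension one on which no learning rule beats a coin toss, whatever the sample size, and the role of the VC dimension passes to the Littlestone dimension. In particular, the fundamental theorem of statistical learning holds on the real line, in this model, if and only if the Lebesgue measure has no extension to all sets of reals. We also describe the learnable classes on a domain of the critical size. The main step is a theorem of set theory: every real-valued measurable cardinal $\kappa$ carries a tree with $\kappa$ nodes and $\kappa^+$ branches of length $\kappa$, whatever the size of the continuum.
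\end{abstract}

\end{frontmatter}

\section{Introduction}

The fundamental theorem of statistical learning \cite{VC,BEHW} says that a concept class is probably approximately correctly (PAC) learnable if and only if its Vapnik--Chervonenkis (VC) dimension is finite. The proofs assume something about the measurability of the class. Without such an assumption, a rule that always fits the sample may fail on a class of VC dimension one. This was shown under the Continuum Hypothesis in \cite{BEHW}, following \cite{DD}, and recently in ZFC alone \cite{CFR}. However, those examples defeat particular rules. Pestov \cite{pestov2011} proved that under Martin's Axiom every class of Borel sets of finite VC dimension in a standard Borel space is PAC learnable by a well-chosen rule.

There is one setting in which no set can fail to be measurable: the domain carries the sigma-algebra of all its subsets. Equivalently, it is a discrete metric space with its Borel structure. Starting from an example of C\'erou and Guyader \cite{CG} on such a space, Pestov \cite{pestov2020} showed that the $k$-nearest neighbour rule is not universally consistent in any metric space whose density reaches a real-valued measurable cardinal. Hanneke, Kontorovich, Sabato and Weiss \cite{HKSW} proved that in such a space no rule is universally consistent, while in every other metric space some rule is.

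These results are about learning all measurable concepts at once. In the atomless case the argument of \cite{pestov2020} rests on the Gitik--Shelah theorem \cite{GS}, by which a single measure has too large a measure algebra to be approximated by the hypotheses of a rule. Nothing of the kind can happen to a class of finite VC dimension, since it is totally bounded in every $L^1(\mu)$. One might therefore expect the classical theory to be unaffected by large cardinals. Our central result is that it breaks down at the same cardinal, and already for \emph{chains}, the classes linearly ordered by inclusion.

\vskip .2cm
\noindent
{\bf Theorem \ref{th:central}.} {\em
For a non-empty set $\Omega$ with the sigma-algebra of all subsets, the following are equivalent.
\begin{enumerate}
\item Every concept class of finite VC dimension on $\Omega$ is PAC learnable.
\item Every chain of subsets of $\Omega$ admits a consistent learning rule.
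\item The cardinality of $\Omega$ is less than every real-valued measurable cardinal.
\end{enumerate}
If these conditions fail, there is a chain on $\Omega$ such that every rule has, for some measure and some target in the chain, error $1/2$ at all sample sizes.}
\vskip .2cm

Here a consistent rule is one whose error tends to zero, with no uniformity required. For metric spaces, the theorem strengthens the impossibility results of \cite{pestov2020,HKSW} from the class of all Borel sets to one chain of closed sets (Corollary \ref{c:metric}). On the real line it ties the fundamental theorem to the classical problem of measure.

\vskip .2cm
\noindent
{\bf Corollary \ref{c:line}.} {\em
Every class of subsets of $[0,1)$ of finite VC dimension is PAC learnable if and only if the Lebesgue measure has no countably additive extension to all subsets. If it has one, there is a chain on $[0,1)$ such that every rule has error $1/2$ at all sample sizes, for some target in the chain and some extension of the Lebesgue measure.}
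\vskip .2cm

Thus the statement follows from the Continuum Hypothesis, and by Solovay's theorem \cite{solovay} its negation is equiconsistent with the existence of a measurable cardinal. Unlike the independence results in \cite{BHMSY,BMM}, this one concerns ordinary binary classification, with no restriction on the hypotheses.

What takes the place of the VC dimension? Say that one class is finitely representable in another if all of its finite patterns occur there (Definition \ref{d:fr}). The following result says which restrictions on finite patterns guarantee learnability. On large domains they are the ones that guarantee \emph{online} learnability.

\vskip .2cm
\noindent
{\bf Theorem \ref{th:littlestone}.} {\em
Let $\Omega$ be an infinite set and $\sC$ a concept class on any domain. Consider the property that all classes on $\Omega$ finitely representable in $\sC$ are PAC learnable. If $\abs\Omega$ is less than every real-valued measurable cardinal, it holds exactly when $\sC$ has finite VC dimension. Otherwise it holds exactly when $\sC$ has finite Littlestone dimension.}
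\vskip .2cm

At the critical size we can describe the learnable classes one by one (Theorem \ref{th:critical}). For instance, if the continuum $\cont$ is the first real-valued measurable cardinal, then a class of sets of reals is PAC learnable if and only if it has finite VC dimension and at most $\cont$ members.

The proof starts from the observation, made in \cite[Th.~4.2]{pestov2020}, that a rule on a domain of infinite size $\kappa$ has only $\kappa$ hypotheses. The difficult case is $\kappa<\cont$. Then countably many hypotheses can already generate more than $\kappa$ sets, and counting concepts is of no use. We count measures instead. Theorem \ref{th:singular} says that, on a set of real-valued measurable size $\kappa$, a sigma-algebra with fewer than $\kappa$ generators carries at most $\kappa$ pairwise singular probability measures. We use this twice. First it yields a tree with $\kappa$ nodes and $\kappa^+$ branches of length $\kappa$, that is, a weak Kurepa tree (Theorem \ref{th:tree}). Then it shows that no rule can learn the cuts determined by the branches. We know of no earlier source for either of these two theorems. The Gitik--Shelah theorem is not used.

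\section{Learning rules}

\subsection{Learning when every set is measurable}

A \emph{measure on a set} $\Omega$ will mean a countably additive probability measure defined on all subsets of $\Omega$. For a probability measure defined on a smaller sigma-algebra $\Sigma$ we say \emph{measure on $\Sigma$}. A \emph{concept class} is a non-empty family $\sC$ of subsets of $\Omega$.

A \emph{learning rule} $\cL$ assigns to each finite labelled sample $\sigma\in(\Omega\times\{0,1\})^n$ a \emph{hypothesis} $\cL(\sigma)\colon\Omega\to[0,1]$. Its value is the probability of predicting the label $1$. Given a measure $\mu$ and a target $C\subseteq\Omega$, the errors of a hypothesis $h$ and of the rule are
\[
\err_{\mu,C}(h)=\int\abs{h-\chi_C}\,d\mu,\qquad
\err_{\mu,C}\cL_n=\int\!\cdots\!\int \err_{\mu,C}(\cL(\sigma))\,d\mu(x_n)\cdots d\mu(x_1),
\]
where $\sigma=(x_i,\chi_C(x_i))_{i=1}^n$. The iterated integral defines a measure $\mu^n$ on the set $\Omega^n$, which extends the usual product measure. The order of integration reflects the order in which the points are drawn. Our negative results do not depend on this convention, because in them \emph{every} sample from a set of full measure has error $1/2$.

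The rule is \emph{consistent} for $\sC$ if $\err_{\mu,C}\cL_n\to0$ for all measures $\mu$ on $\Omega$ and all $C\in\sC$. The class is \emph{PAC learnable} if for some rule the convergence is uniform in $\mu$ and $C$. Rounding a hypothesis to the values $0,1$ at most doubles its error. So, by Markov's inequality, this is the usual notion.

The \emph{VC dimension} of $\sC$ is the supremum of the sizes of finite sets $F$ all of whose subsets have the form $C\cap F$, $C\in\sC$. A chain has VC dimension at most one. We use three classical facts. First, a class of infinite VC dimension is not PAC learnable, even under finitely supported measures \cite{BEHW}. Second, a class of finite VC dimension is totally bounded under every pseudometric $\mu(C\Delta D)$ \cite{dudley}. Third, if $\sD$ is a finite class of VC dimension at most $d$ and $C\subseteq\Omega$, then
\begin{equation}
\label{eq:vc}
\mu^n\Big(\bigcup\big\{(\Omega\setminus(C\Delta D))^n\colon D\in\sD,\ \mu(C\Delta D)>\ve\big\}\Big)\leq 2(2n+1)^d\,2^{-\ve n/2}.
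\end{equation}
See \cite[Appendix A2]{BEHW}. This inequality involves only a finite partition of $\Omega$, so no question of measurability or of the order of integration arises.

\subsection{Additivity of measures}

Let $\kappa$ be an uncountable cardinal. A measure on a set is \emph{$\kappa$-additive} if every union of fewer than $\kappa$ null sets is null. The cardinal $\kappa$ is \emph{real-valued measurable} if there is a $\kappa$-additive measure on $\kappa$ vanishing on points. We call such a measure \emph{witnessing}. The following facts are standard; see \cite{fremlin} or \cite[Ch.~10 and 22]{jech}.

\begin{itemize}
\item[(A1)] For a $\kappa$-additive measure, a union of fewer than $\kappa$ sets has the same measure as some countable subunion. (Take a countable subunion of the largest measure.) Hence a function with fewer than $\kappa$ values has only countably many values outside a null set.

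\item[(A2)] The property of $\kappa$-additivity is preserved by taking images and by multiplying by a density. If $\mu$ and all $\mu_x$ are $\kappa$-additive, so is the average $\int\mu_x\,d\mu(x)$. (If fewer than $\kappa$ sets are null for the average, then for almost every $x$ they are all null for $\mu_x$.) In particular $\mu^n$ is $\kappa$-additive.

\item[(A3)] If a union of null sets of a measure on $\Omega$ is not null, then the least number of sets in such a union is a real-valued measurable cardinal not exceeding $\abs\Omega$ (Ulam \cite{ulam}). Consequently, if $\kappa$ is the first real-valued measurable cardinal, every measure on every set is $\kappa$-additive.

\item[(A4)] A real-valued measurable $\kappa$ is regular and greater than $\omega_1$. If $\kappa>\cont$, it is strongly inaccessible. If $\kappa\leq\cont$, its witnessing measures are atomless. The Lebesgue measure extends to all sets of reals if and only if some $\kappa\leq\cont$ is real-valued measurable \cite{ulam}.

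\item[(A5)] A real-valued measurable $\kappa$ has a \emph{normal} witnessing measure (Solovay \cite{solovay}). This means that every function $f$ on a subset of $\kappa$ with $f(\alpha)<\alpha$ has only countably many values outside a null set. It follows that for each $h\colon\kappa\to\kappa$, almost every $\alpha$ is closed under $h$.
\end{itemize}

\subsection{Two rules that work}

Call a subclass $\sD\subseteq\sC$ \emph{universally dense} if $\inf_{D\in\sD}\mu(C\Delta D)=0$ for every $C\in\sC$ and every measure $\mu$ on $\Omega$. The rule in the next proof is that of \cite{pestov2011}, with $\kappa$-additivity in the place of Martin's Axiom.

\begin{proposition}
\label{p:first}
Suppose that every measure on $\Omega$ is $\kappa$-additive. If $\sC$ has finite VC dimension $d$ and a universally dense subclass $\sD$ of cardinality at most $\kappa$, then $\sC$ is PAC learnable.
\end{proposition}

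\begin{proof}
Well-order $\sD$ in type at most $\kappa$. The rule returns the first member of $\sD$ that agrees with the labelled sample, or any member if there is none.

Fix $\mu$, $C\in\sC$, $n$ and $\ve,\delta>0$. Choose $D_0\in\sD$ with $\mu(C\Delta D_0)<\delta/n$. With probability at least $1-\delta$ the sample misses $C\Delta D_0$. In that case the output agrees with the sample and is one of the fewer than $\kappa$ concepts not later than $D_0$. By (A1) and (A2), the bound (\ref{eq:vc}) extends from finite classes to classes of cardinality less than $\kappa$. As $\delta$ is arbitrary,
\[\err_{\mu,C}\cL_n\leq\ve+2(2n+1)^d\,2^{-\ve n/2}.\qedhere\]
\end{proof}

Consider complete binary trees whose internal nodes are labelled with points of $\Omega$. Such a tree is shattered by $\sC$ if, for each path from the root to a leaf, some concept contains the points where the path turns right and omits those where it turns left. The \emph{Littlestone dimension} of $\sC$ is the supremum of the depths of finite shattered trees. The usual passage from online to batch learning \cite{littlestone89} needs only iterated integrals.

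\begin{proposition}
\label{p:online}
A class of finite Littlestone dimension $m$ is PAC learnable, on any domain.
\end{proposition}

\begin{proof}
By \cite{littlestone88}, some online predictor makes at most $m$ mistakes on each sequence labelled by a member of the class. Let $h_t$ be its classifier after $t$ examples, and put $\cL(\sigma)=\frac1n\sum_{t=0}^{n-1}h_t$. Then
\[\err_{\mu,C}\cL_n=\frac1n\sum_{t=0}^{n-1}\mu^n\{h_t(x_{t+1})\neq\chi_C(x_{t+1})\}\leq\frac mn.\qedhere\]
\end{proof}

\section{Measures and trees}

In this section $\kappa$ is a real-valued measurable cardinal and $\nu$ is a normal witnessing measure on it. Note that bounded subsets of $\kappa$ are null.

\subsection{Small sigma-algebras}

Call a sigma-algebra \emph{small} if it is generated by fewer than $\kappa$ sets. Let $X$ be a set of cardinality $\kappa$, written as the union of an increasing chain of sets $X_\alpha$, $\alpha<\kappa$, of smaller cardinality. Let $\Sigma$ be a small sigma-algebra on $X$. It is generated by an algebra $\cA$ with $\abs\cA<\kappa$.

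Suppose $A_\alpha\in\cA$ for $\alpha<\kappa$. By (A1), the function $x\mapsto\nu\{\alpha\colon x\in A_\alpha\}$ is a countable convex combination of indicators of members of $\cA$. It is therefore $\Sigma$-measurable, and for every measure $\lambda$ on $\Sigma$,
\begin{equation}
\label{eq:fubini}
\int\nu\{\alpha\colon x\in A_\alpha\}\,d\lambda(x)=\int\lambda(A_\alpha)\,d\nu(\alpha).
\end{equation}
Fubini arguments of this kind go back to Kunen, and the next lemma is a typical consequence; compare \cite[Sect.~6]{fremlin}.

\begin{lemma}
\label{l:outer}
For every measure $\lambda$ on $\Sigma$, some $X_\alpha$ has outer measure $\lambda^\ast(X_\alpha)=1$.
\end{lemma}

\begin{proof}
Since $\kappa$ has uncountable cofinality, $\sup_\alpha\lambda^\ast(X_\alpha)$ is attained. Suppose it is less than $s<1$. Cover each $X_\alpha$ with sets $A_{\alpha,n}\in\cA$, $n\geq1$, so that $\sum_n\lambda(A_{\alpha,n})<s$. Each point lies in $X_\alpha$ for almost all $\alpha$, so $\sum_n\nu\{\alpha\colon x\in A_{\alpha,n}\}\geq1$ for every $x\in X$. But by (\ref{eq:fubini}) the integral of this sum against $\lambda$ is at most $s$.
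\end{proof}

We will use several times the fact that a measure $\lambda$ is singular to all but countably many members of a pairwise singular family $(\lambda_i)$. Indeed, the total masses of the infima $\lambda\wedge\lambda_i$ add up to at most one.

\begin{theorem}
\label{th:singular}
A small sigma-algebra $\Sigma$ on a set $X$ of cardinality $\kappa$ carries at most $\kappa$ pairwise singular measures.
\end{theorem}

\begin{proof}
Suppose there are $\kappa^+$ of them. By Lemma \ref{l:outer} we can select $\kappa$ of them, $\lambda_\xi$, $\xi<\kappa$, and one set $Y\subseteq X$ with $\abs Y<\kappa$, such that $\lambda_\xi^\ast(Y)=1$ for all $\xi$. Put $\bar\lambda=\int\lambda_\xi\,d\nu(\xi)$.

For all but countably many $\xi$, the measure $\lambda_\xi$ is singular to $\bar\lambda$. For these $\xi$, approximate a separating set by sets $A_{\xi,n}\in\cA$, $n\geq1$, with
\[\lambda_\xi(A_{\xi,n})>1-2^{-n},\qquad\bar\lambda(A_{\xi,n})<2^{-n}.\]
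For the other $\xi$ put $A_{\xi,n}=\emptyset$. By (\ref{eq:fubini}), the function
\[u(x)=\sum_{n\geq1}\nu\{\xi\colon x\in A_{\xi,n}\}\]
is $\Sigma$-measurable and $\int u\,d\bar\lambda\leq1$. The set $Z=\{u=\infty\}$ is thus $\bar\lambda$-null, and so it is $\lambda_\xi$-null for almost every $\xi$. Consequently the set
\[B_\xi=\Big(\limsup_nA_{\xi,n}\Big)\setminus Z\]
has $\lambda_\xi(B_\xi)=1$ for almost every $\xi$.

On the other hand, $\nu\{\xi\colon x\in B_\xi\}=0$ for \emph{every} $x\in X$. For $x\in Z$ this is trivial, and for $x\notin Z$ it is the Borel--Cantelli lemma. By $\kappa$-additivity, $B_\xi\cap Y=\emptyset$ for almost every $\xi$. This contradicts $\lambda^\ast_\xi(Y)=1$.
\end{proof}

\subsection{A tree with many branches}

With $\kappa$ generators the bound of Theorem \ref{th:singular} fails, and in a strong way. The construction uses the canonical functions on $\kappa$ \cite{GH}, in their familiar description through order types. We write $\otp$ for the order type, and identify an ordinal with the set of its predecessors.

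\begin{lemma}
\label{l:separated}
There are a set $X$ of cardinality $\kappa$, a family of at most $\kappa$ subsets of $X$, and $\kappa^+$ measures on $X$, such that for any two of these measures some set of the family is of full measure for one and null for the other.
\end{lemma}

\begin{proof}
Let $X$ consist of the pairs $(\alpha,\zeta)$, where $\alpha<\kappa$ and $\zeta$ is the type of some well-ordering of $\alpha$. For each $x=(\alpha,\zeta)\in X$ fix a well-ordering $\prec_x$ of $\alpha$ of type $\zeta$. For $(\beta,\xi)\in X$ put
\[S_{(\beta,\xi)}=\{x=(\alpha,\zeta)\in X\colon\alpha\geq\beta,\ \otp(\beta,\prec_x)=\xi\}.\]
For a fixed $\beta$ these sets are pairwise disjoint.

For each $\gamma$ with $\kappa\leq\gamma<\kappa^+$, fix a well-ordering $\lhd_\gamma$ of $\kappa$ of type $\gamma$. Let $\mu_\gamma$ be the image of $\nu$ under the map
\[x_\gamma(\alpha)=(\alpha,\otp(\alpha,\lhd_\gamma)).\]
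Fix $\gamma$, and let $\pi_\alpha$ be the isomorphism of $(\alpha,\lhd_\gamma)$ onto $(\alpha,\prec_{x_\gamma(\alpha)})$. It is a permutation of $\alpha$. For $\eta<\alpha$, both $\pi_\alpha(\eta)$ and $\pi_\alpha^{-1}(\eta)$ are less than $\alpha$. By normality, there is $h_\gamma(\eta)<\kappa$ which bounds both of them for almost every $\alpha$.

Suppose $\beta<\kappa$ is closed under $h_\gamma$. By $\kappa$-additivity, for almost every $\alpha$ the permutation $\pi_\alpha$ maps $\beta$ onto itself. For such $\alpha$ we have $\otp(\beta,\prec_{x_\gamma(\alpha)})=\otp(\beta,\lhd_\gamma)$. Hence
\begin{equation}
\label{eq:club}
\mu_\gamma(S_{x_\gamma(\beta)})=1.
\end{equation}

Now let $\gamma<\gamma'$. There is an isomorphism $\varphi$ of $(\kappa,\lhd_\gamma)$ onto the set of $\lhd_{\gamma'}$-predecessors of some $a\in\kappa$. Choose $\beta>a$ closed under $h_\gamma$, $h_{\gamma'}$ and $\varphi$. Then $\varphi$ embeds $(\beta,\lhd_\gamma)$ into a proper initial segment of $(\beta,\lhd_{\gamma'})$, so $x_\gamma(\beta)\neq x_{\gamma'}(\beta)$. By (\ref{eq:club}), the set $S_{x_\gamma(\beta)}$ is of full measure for $\mu_\gamma$ and null for $\mu_{\gamma'}$.
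\end{proof}

These measures are distinguished by $\kappa$ sets, while fewer sets can only tell $\kappa$ of them apart. We now turn this into a tree. The result is obvious if $2^{<\kappa}=\kappa$; the point is that it also holds for $\kappa<\cont$.

\begin{theorem}
\label{th:tree}
If $\kappa$ is real-valued measurable, there is a family $\cB$ of $\kappa^+$ subsets of $\kappa$ such that
\[T=\{(\alpha,b\cap\alpha)\colon b\in\cB,\ \alpha<\kappa\}\]
has cardinality $\kappa$.
\end{theorem}

\begin{proof}
Take $X$ and the measures $\mu_\gamma$ from Lemma \ref{l:separated}, and list the separating sets as $S_\eta$, $\eta<\kappa$. For $\alpha<\kappa$ let $\Sigma_\alpha$ be the sigma-algebra generated by $S_\eta$, $\eta<\alpha$. Choose a maximal family $\cM_\alpha$ of pairwise singular measures on $\Sigma_\alpha$. By Theorem \ref{th:singular}, $\abs{\cM_\alpha}\leq\kappa$.

If two measures on a sigma-algebra are not singular, they are \emph{equivalent on} some set $E$ of positive measure: they have the same null sets among the measurable subsets of $E$. Indeed, take the set where both densities with respect to their sum are positive.

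\emph{The nodes.} For each $\beta<\kappa$ and $\rho\in\cM_\beta$, the lifting theorem \cite{maharam} gives a Boolean homomorphism $\ell_\rho$ from $\Sigma_\beta$ to its $\rho$-completion such that $\ell_\rho(E)\Delta E$ is always null, and $\ell_\rho(E)=\emptyset$ when $E$ is null. For $z\in X$, the family
\[\cU_{\beta,\rho,z}=\{E\in\Sigma_\beta\colon z\in\ell_\rho(E)\}\]
is an ultrafilter in $\Sigma_\beta$ with no $\rho$-null member. For each such $\cU=\cU_{\beta,\rho,z}$, each $\alpha$ with $\beta<\alpha<\kappa$, and each $\lambda\in\cM_\alpha$, define
\[t(\cU,\alpha,\lambda)=\{\eta<\alpha\colon\lambda(E\setminus S_\eta)=0\mbox{ for some }E\in\cU\}.\]
There are at most $\kappa$ sets of this form.

\emph{The branches.} Fix $\gamma$ and write $\mu=\mu_\gamma$. Let $\alpha<\kappa$ have cofinality $\omega_1$. By maximality of $\cM_\alpha$, there are $\lambda_\alpha\in\cM_\alpha$ and $E_\alpha\in\Sigma_\alpha$ with $\mu(E_\alpha)>0$ such that
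\begin{equation}
\label{eq:equiv1}
\mu\vert_{\Sigma_\alpha}\mbox{ and }\lambda_\alpha\mbox{ are equivalent on }E_\alpha.
\end{equation}
The set $E_\alpha$ depends on countably many generators, so it belongs to $\Sigma_\beta$ for some $\beta<\alpha$. The ordinals of cofinality $\omega_1$ form a stationary subset of $\kappa$. By Fodor's lemma, the same $\beta$ serves for all $\alpha$ in an unbounded set $I$.

For $\alpha\in I$, apply the maximality of $\cM_\beta$ to the conditional measure $\mu(\cdot\mid E_\alpha)$ on $\Sigma_\beta$. After shrinking $E_\alpha$ to a smaller set of positive measure in $\Sigma_\beta$, which preserves (\ref{eq:equiv1}), we obtain $\rho_\alpha\in\cM_\beta$ such that
\begin{equation}
\label{eq:equiv2}
\mu\vert_{\Sigma_\beta}\mbox{ and }\rho_\alpha\mbox{ are equivalent on }E_\alpha.
\end{equation}
Only countably many members of $\cM_\beta$ are not singular to $\mu\vert_{\Sigma_\beta}$. So, passing to an unbounded subset of $I$, we may assume that $\rho_\alpha=\rho$ is constant. By Lemma \ref{l:outer}, there is $Y\subseteq X$ with $\abs Y<\kappa$ and $\rho^\ast(Y)=1$. Each set $\ell_\rho(E_\alpha)$, $\alpha\in I$, has positive $\rho$-measure, and so meets $Y$. Since $\kappa$ is regular, we may pass to an unbounded subset once more and assume that all these sets contain the same point $z$.

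Put $\cU=\cU_{\beta,\rho,z}$. Then $E_\alpha\in\cU$ for all $\alpha\in I$. Moreover, every $E\in\cU$ has $\mu(E)>0$. Indeed, for $\alpha\in I$ the set $E\cap E_\alpha$ belongs to $\cU$, so it is not $\rho$-null, and (\ref{eq:equiv2}) applies. Define
\[b_\gamma=\{\eta<\kappa\colon\mu(E\setminus S_\eta)=0\mbox{ for some }E\in\cU\}.\]
If $\mu(S_\eta)=1$, then $\eta\in b_\gamma$. If $\mu(S_\eta)=0$, then $\eta\notin b_\gamma$, because $\cU$ has no $\mu$-null member. By Lemma \ref{l:separated}, the sets $b_\gamma$ are therefore pairwise distinct.

Finally, let $\alpha\in I$. In the definitions of $b_\gamma$ and of $t(\cU,\alpha,\lambda_\alpha)$ we may replace $E$ by $E\cap E_\alpha$. Then (\ref{eq:equiv1}) gives
\[b_\gamma\cap\alpha=t(\cU,\alpha,\lambda_\alpha).\]
As $I$ is unbounded, every set $b_\gamma\cap\alpha'$, $\alpha'<\kappa$, is an initial segment of one of the at most $\kappa$ sets $t(\cU,\alpha,\lambda)$. So the family $\cB$ of all $b_\gamma$ is as required.
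\end{proof}

\section{Learning and large domains}

Whenever $\kappa$ is real-valued measurable, $\nu$ continues to denote a normal witnessing measure on it. Say that a sigma-algebra $\Sigma$ on $X$ \emph{captures} a set $C\subseteq X$ if for every $\kappa$-additive measure $\mu$ on $X$ there is $B\in\Sigma$ with $\mu(C\Delta B)=0$. Say that $C$ is \emph{hidden} from a family $\cH$ of functions $X\to[0,1]$ if there are $\kappa$-additive measures $p,q$ on $X$ with
\[p(C)=1,\qquad q(C)=0,\qquad\int h\,dp=\int h\,dq\quad\mbox{for all }h\in\cH.\]
In that case the measure $\mu=\frac12(p+q)$ satisfies, for all $h\in\cH$,
\begin{equation}
\label{eq:half}
\err_{\mu,C}(h)=\frac12\int(1-h)\,dp+\frac12\int h\,dq=\frac12.
\end{equation}

\begin{lemma}
\label{l:hidden}
Let $\kappa$ be real-valued measurable, and let $\cH=\{h_\eta\colon\eta<\kappa\}$ be a family of functions $X\to[0,1]$. For $\alpha<\kappa$ let $\Sigma_\alpha$ be the small sigma-algebra generated by $h_\eta$, $\eta<\alpha$. Then every $C\subseteq X$ is captured by some $\Sigma_\alpha$ or is hidden from $\cH$.
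\end{lemma}

\begin{proof}
Suppose that no $\Sigma_\alpha$ captures $C$. For a given $\alpha$, let $\mu$ be a measure showing this. Then $0<\mu(C)<1$, and the restrictions to $\Sigma_\alpha$ of the conditional measures $\mu(\cdot\mid C)$ and $\mu(\cdot\mid X\setminus C)$ are not singular. Let $\rho$ be the normalized infimum of the two restrictions. Multiply each conditional measure by the density of $\rho$ with respect to its restriction. This gives $\kappa$-additive measures $p_\alpha,q_\alpha$ on $X$, both equal to $\rho$ on $\Sigma_\alpha$, with $p_\alpha(C)=1$ and $q_\alpha(C)=0$.

Put $p=\int p_\alpha\,d\nu(\alpha)$ and $q=\int q_\alpha\,d\nu(\alpha)$. These measures are $\kappa$-additive by (A2), and $p(C)=1$, $q(C)=0$. The function $h_\eta$ has equal integrals against $p_\alpha$ and $q_\alpha$ for all $\alpha>\eta$, hence against $p$ and $q$.
\end{proof}

\begin{theorem}
\label{th:chain}
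On a set of real-valued measurable cardinality $\kappa$ there is a chain $\sC$ such that, for every family $\cH$ of at most $\kappa$ functions with values in $[0,1]$, some member of $\sC$ is hidden from $\cH$.
\end{theorem}

\begin{proof}
We may take the set to be $T$ from Theorem \ref{th:tree}. Order $\cB$ lexicographically: $b<b'$ if the least element of $b\Delta b'$ lies in $b'$. The sets
\[C_b=\{(\alpha,a\cap\alpha)\colon a\in\cB,\ a\leq b,\ \alpha<\kappa\},\qquad b\in\cB,\]
form a chain $\sC$. Let $p_b$ be the image of $\nu$ under the map $\alpha\mapsto(\alpha,b\cap\alpha)$. Clearly $p_b(C_b)=1$. If $b<b'$ and $\alpha>\min(b\Delta b')$, then every $a$ with $a\cap\alpha=b'\cap\alpha$ is greater than $b$. Hence $p_{b'}(C_b)=0$.

Suppose that no $C_b$ is hidden from $\cH$. By Lemma \ref{l:hidden}, one small sigma-algebra $\Sigma$ captures $C_b$ for $\kappa^+$ values of $b$. Let $b<b'$ be two of them. Some $B\in\Sigma$ coincides with $C_b$ almost everywhere for $\frac12(p_b+p_{b'})$, so that $p_b(B)=1$ and $p_{b'}(B)=0$. We have found $\kappa^+$ pairwise singular measures on $\Sigma$, contrary to Theorem \ref{th:singular}.
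\end{proof}

\begin{theorem}
\label{th:central}
For a non-empty set $\Omega$ with the sigma-algebra of all subsets, the following are equivalent.
\begin{enumerate}
\item Every concept class of finite VC dimension on $\Omega$ is PAC learnable.
\item Every chain of subsets of $\Omega$ admits a consistent learning rule.
\item The cardinality of $\Omega$ is less than every real-valued measurable cardinal.
\end{enumerate}
If these conditions fail, there is a chain on $\Omega$ such that every rule has, for some measure and some target in the chain, error $1/2$ at all sample sizes.
\end{theorem}

\begin{proof}
Assume (3). By (A3), every measure on $\Omega$ is $\kappa$-additive for every $\kappa$. So Proposition \ref{p:first} with $\sD=\sC$ gives (1). Clearly (1) implies (2).

Now suppose that $\Omega$ has a subset $X$ of real-valued measurable cardinality $\kappa$. Let $\sC$ be the chain on $X$ given by Theorem \ref{th:chain}. For a rule $\cL$ on $\Omega$, let $\cH$ consist of the restrictions to $X$ of the hypotheses $\cL(\sigma)$, where $\sigma$ runs over all labelled samples from $X$. There are $\kappa$ such samples, so some $C\in\sC$ is hidden from $\cH$. By (\ref{eq:half}), there is a measure $\mu$ carried by $X$ with $\err_{\mu,C}(\cL(\sigma))=1/2$ for every sample $\sigma$ from $X$. This proves the last assertion, and shows that (2) implies (3).
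\end{proof}

\begin{corollary}
\label{c:metric}
Let $\Omega$ be a metric space whose density is at least a real-valued measurable cardinal $\kappa$. There is a chain $\sC$ of closed subsets of $\Omega$ with the following property. For every rule with Borel hypotheses there are $C\in\sC$ and a Borel probability measure under which, almost surely, all the hypotheses of the rule have error $1/2$.
\end{corollary}

\begin{proof}
Choose a maximal $1/n$-separated set for each $n$. Their union is dense and $\kappa$ has uncountable cofinality, so one of them contains a set $X$ of cardinality $\kappa$. All subsets of $X$ are closed, and a measure on $X$ defines a Borel measure on $\Omega$. The preceding proof applies.
\end{proof}

The bound on the density is sharp, because every other metric space has a universally consistent rule \cite{HKSW}.

\begin{corollary}
\label{c:line}
Every class of subsets of $[0,1)$ of finite VC dimension is PAC learnable if and only if the Lebesgue measure has no countably additive extension to all subsets. If it has one, there is a chain on $[0,1)$ such that every rule has error $1/2$ at all sample sizes, for some target in the chain and some extension of the Lebesgue measure.
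\end{corollary}

\begin{proof}
The equivalence follows from Theorem \ref{th:central} and (A4). For the second assertion, let $\kappa\leq\cont$ be real-valued measurable. View $[0,1)$ as a group under addition modulo $1$. Since $\nu$ is atomless, its image under a suitable map $f\colon\kappa\to[0,1)$ is a measure $\mu_0$ extending the Lebesgue measure.

Let $V$ be the linear span of the range of $f$ in the rational vector space $\R/\Q$, and let $G\subseteq[0,1)$ be the preimage of $V$. Then $\mu_0(G)=1$ and $\abs G\leq\kappa$. Sets of cardinality less than $\kappa$ are $\mu_0$-null, so $\abs G=\kappa$. Choose $r_\beta\in G$, $\beta<\kappa$, representing a basis of $V$. For $x\in G$ let $\pi(x)$ be the largest index in the expansion of $x$, or $0$ if $x$ is rational. Then
\begin{equation}
\label{eq:index}
\pi(x+r_\beta)=\beta\quad\mbox{whenever }\beta>\pi(x).
\end{equation}
Take the chain $\sC$ on $\kappa$ from Theorem \ref{th:chain}. We claim that the chain of the sets $\pi^{-1}(C)$, $C\in\sC$, is as required.

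Given a rule $\cL$, let $\cH$ consist of the indicators of the points of $\kappa$ and of the functions $\beta\mapsto\cL(\sigma)(x+r_\beta)$, where $x\in G$ and $\sigma$ is a labelled sample from $G$. Some $C\in\sC$ is hidden from $\cH$ by measures $p,q$. They agree on points and are carried by disjoint sets. So they vanish on points, and hence on bounded subsets of $\kappa$. Define
\[\tilde p(A)=\int_Gp\{\beta\colon x+r_\beta\in A\}\,d\mu_0(x),\]
and define $\tilde q$ in the same way. Both are carried by $G$. On Borel sets each of them is the convolution of the Lebesgue measure with a Borel probability measure, so it is the Lebesgue measure. By (\ref{eq:index}), the set $\pi^{-1}(C)$ is of full measure for $\tilde p$ and null for $\tilde q$. By the choice of $\cH$, for every sample $\sigma$ from $G$ the hypothesis $\cL(\sigma)$ has the same integral against both. The computation (\ref{eq:half}) for $\frac12(\tilde p+\tilde q)$ ends the proof.
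\end{proof}

We turn to the question of what replaces the VC dimension. The name of the following notion is borrowed from Banach space theory.

\begin{definition}
\label{d:fr}
A class $\sD$ is \emph{finitely representable} in a class $\sC$ if, for every finite subset $F$ of the domain of $\sD$, there is a map $\varphi$ from $F$ to the domain of $\sC$ such that each trace $D\cap F$, $D\in\sD$, equals $\varphi^{-1}(C)$ for some $C\in\sC$.
\end{definition}

In this situation the VC and Littlestone dimensions of $\sD$ do not exceed those of $\sC$. We also need a theorem of Shelah, in the form given in \cite[Th.~3]{ALMM}: the Littlestone dimension of $\sC$ is infinite if and only if for every $m$ there are points $x_0,\ldots,x_m$ and concepts $C_0,\ldots,C_m\in\sC$ with
\begin{equation}
\label{eq:order}
x_i\in C_j\iff i\leq j.
\end{equation}

\begin{theorem}
\label{th:littlestone}
Let $\Omega$ be an infinite set and $\sC$ a concept class on any domain. Consider the property that all classes on $\Omega$ finitely representable in $\sC$ are PAC learnable. If $\abs\Omega$ is less than every real-valued measurable cardinal, it holds exactly when $\sC$ has finite VC dimension. Otherwise it holds exactly when $\sC$ has finite Littlestone dimension.
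\end{theorem}

\begin{proof}
In the first case, finite VC dimension is sufficient by Theorem \ref{th:central}. If the VC dimension of $\sC$ is infinite, then the class of all subsets of $\Omega$ is finitely representable in $\sC$, and it is not PAC learnable.

In the second case, finite Littlestone dimension is sufficient by Proposition \ref{p:online}. Suppose the Littlestone dimension of $\sC$ is infinite. By Theorem \ref{th:central}, it is enough to show that every chain is finitely representable in $\sC$. Let $F_0\subset\cdots\subset F_{m-1}$ be the traces of a chain on a finite set $F$, and put $F_m=F$. Take points and concepts as in (\ref{eq:order}). For $y\in F$ let $\varphi(y)=x_i$, where $i$ is the least index with $y\in F_i$. Then $\varphi^{-1}(C_j)=F_j$ for all $j$.
\end{proof}

\begin{remark}
An infinite chain contains the patterns (\ref{eq:order}), so any two infinite chains are finitely representable in each other. A countable chain is PAC learnable on every domain, by Proposition \ref{p:first} with $\kappa=\omega_1$. So once $\abs\Omega$ reaches a real-valued measurable cardinal, no property of finite traces characterizes the PAC learnable classes on $\Omega$.
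\end{remark}

At the critical size, one infinitary condition fills the gap. To put it in its simplest form we count the captured sets. The argument adapts the idea by which Larson, Neeman and Shelah \cite{LNS} counted the universally measurable sets in random extensions.

\begin{lemma}
\label{l:count}
If $\kappa\geq\cont$ is real-valued measurable, then a small sigma-algebra $\Sigma$ on a non-empty set $X$ captures at most $\kappa$ sets.
\end{lemma}

\begin{proof}
We have $\kappa^{<\kappa}=\kappa$. For $\kappa>\cont$ this follows from (A4). For $\kappa=\cont$ it follows from Prikry's theorem that $2^\theta=\cont$ for all infinite $\theta<\cont$ when $\cont$ is real-valued measurable \cite{prikry}. So $\Sigma$ has at most $\kappa$ members and carries at most $\kappa$ measures. List its members as $N_\eta$, $\eta<\kappa$. Choose $\kappa$-additive measures $\mu_\beta$, $\beta<\kappa$, on $X$ so that every $\kappa$-additive measure on $X$ agrees on $\Sigma$ with one of them. Put
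\[R(\beta,\alpha)=X\setminus\bigcup\{N_\eta\colon\eta<\alpha,\ \mu_\beta(N_\eta)=0\}.\]

First we show that for almost every $\alpha$,
\begin{equation}
\label{eq:cover}
X=\bigcup_{\beta<\alpha}R(\beta,\alpha).
\end{equation}
Otherwise, choose a point $x_\alpha$ outside the union for each $\alpha$ in a set $A$ of positive measure. The image $\mu$ of $\nu(\cdot\mid A)$ under $\alpha\mapsto x_\alpha$ agrees on $\Sigma$ with some $\mu_\beta$. For $\alpha\in A$ with $\alpha>\beta$, the point $x_\alpha$ lies in a $\mu$-null set $N_{\eta(\alpha)}$ with $\eta(\alpha)<\alpha$. By normality, $\mu$ is carried by countably many null sets, which is absurd.

Now let $\Sigma$ capture $C$, and choose $B_\beta\in\Sigma$ with $\mu_\beta(C\Delta B_\beta)=0$. We claim that for each $\beta$ there is $h(\beta)<\kappa$ such that $C\Delta B_\beta$ misses $R(\beta,h(\beta))$. If not, choose $x_\alpha\in(C\Delta B_\beta)\cap R(\beta,\alpha)$ for every $\alpha$, and let $\mu$ be the image of $\nu$ under this map. Then $\mu(C\Delta B_\beta)=1$, and every $\mu_\beta$-null member of $\Sigma$ is $\mu$-null. Take $B\in\Sigma$ equal to $C$ almost everywhere for $\frac12(\mu+\mu_\beta)$. The set $B\Delta B_\beta$ is $\mu_\beta$-null, hence $\mu$-null. So $\mu(C\Delta B_\beta)=0$, a contradiction.

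Choose $\alpha$ closed under $h$ and satisfying (\ref{eq:cover}). Then $C=\bigcup_{\beta<\alpha}(B_\beta\cap R(\beta,\alpha))$. So $C$ is determined by a sequence of members of $\Sigma$ of length less than $\kappa$, and there are at most $\kappa$ such sequences.
\end{proof}

\begin{theorem}
\label{th:critical}
Let $\kappa$ be the first real-valued measurable cardinal, and let $\abs\Omega=\kappa$. A class $\sC$ on $\Omega$ is PAC learnable if and only if it has finite VC dimension and a universally dense subclass of cardinality at most $\kappa$. If $\kappa\geq\cont$, the second condition can be replaced by $\abs\sC\leq\kappa$.
\end{theorem}

\begin{proof}
By (A3), all measures on $\Omega$ are $\kappa$-additive. Sufficiency follows from Proposition \ref{p:first}.

Let $\sC$ be PAC learnable. Then its VC dimension is finite. By (\ref{eq:half}), no member of $\sC$ is hidden from the hypotheses of a successful rule. By Lemma \ref{l:hidden}, $\sC$ is a union of $\kappa$ subclasses, each consisting of sets captured by one small sigma-algebra. If $\kappa\geq\cont$, Lemma \ref{l:count} now gives $\abs\sC\leq\kappa$.

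In general, let $\sC'$ be one of these subclasses and $\Sigma$ its sigma-algebra. It is enough to find a universally dense subclass of $\sC'$ of cardinality at most $\kappa$. Let $\cM$ be a maximal family of measures on $\Omega$ whose restrictions to $\Sigma$ are pairwise singular. By Theorem \ref{th:singular}, $\abs\cM\leq\kappa$. For each non-empty finite $F\subseteq\cM$, let $\mu_F$ be the average of its members. By total boundedness there is a countable $\sD_F\subseteq\sC'$ which is dense for $\mu_F$. We claim that $\bigcup_F\sD_F$ is universally dense in $\sC'$.

Fix a measure $\mu$ on $\Omega$, a concept $C\in\sC'$ and $\ve>0$. Let $\mu_1,\mu_2,\ldots$ be the members of $\cM$ that are not singular to $\mu$ on $\Sigma$. On $\Sigma$, the measure $\mu$ is absolutely continuous with respect to $\sum_i2^{-i}\mu_i$. Otherwise some $E\in\Sigma$ with $\mu(E)>0$ would be null for all $\mu_i$, and $\mu(\cdot\mid E)$ could be added to $\cM$. Hence there are a finite $F$ and $\delta>0$ such that $\mu_F(B)<\delta$ implies $\mu(B)<\ve$ for $B\in\Sigma$. Choose $D\in\sD_F$ with $\mu_F(C\Delta D)<\delta$. Since $\Sigma$ captures $C$ and $D$, the set $C\Delta D$ coincides with a member of $\Sigma$ almost everywhere for $\frac12(\mu+\mu_F)$. Therefore $\mu(C\Delta D)<\ve$.
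\end{proof}

\begin{remark}
The assumption $\kappa\geq\cont$ in the last assertion is needed. If $\kappa<\cont$ and $\Omega$ is a set of $\kappa$ reals containing $\Q$, the sets $\Omega\cap(-\infty,r)$, $r\in\R$, form a class of cardinality $\cont$. It is PAC learnable, because the sets with rational $r$ are universally dense in it.
\end{remark}

\section*{Concluding questions and remarks}

1. Theorems \ref{th:central} and \ref{th:littlestone} cover domains of all sizes, but Theorem \ref{th:critical} describes the individual learnable classes only at the first real-valued measurable cardinal. What is the description on larger domains?

2. For a class of finite Littlestone dimension on a large domain, Proposition \ref{p:online} bounds the error in terms of that dimension. Can the bound always be improved to one in terms of the VC dimension alone?

3. If $\kappa\geq\cont$, the tree in Theorem \ref{th:tree} can be taken to have $2^\kappa$ branches. Is this also true when $\kappa<\cont$?

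\end{document}
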